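# WHEN DOES THE POLYAK-ŁOJASIEWICZ CONDITION SURVIVE SAMPLING? RIGIDITY AND A ZERO-ONE LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast learning rates for non-convex stochastic gradient descent with momentum have been derived by assuming that both the population risk and the empirical risk satisfy the Polyak-Łojasiewicz (PL) condition. The empirical constant $\mu(S)$ sets the stepsize and is treated as independent of the sample size. We determine how $\mu(S)$ behaves for smooth nonnegative losses with a PL population risk. First, at every sample size, an empirical risk that is PL with any positive constant almost surely has a minimizer set of at least the population dimension. Next, if it is PL with exponentially high probability and the gradient noise is non-degenerate, then near each minimizer all the losses factor through one map, after which the risk is strongly convex. For analytic losses we prove a zero-one law. Under a uniformity condition at infinity, either $\mu(S)$ converges to the population constant, or it is exactly zero with probability tending to one. We characterize the two cases. Finally, if PL is required only locally, the constant either stays bounded below or is $\mathcal O_P(n^{-1/2})$, where $n$ is the sample size.

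## 1 Introduction

The PL condition (Polyak, 1963; Karimi et al., 2016) is the usual substitute for strong convexity in non-convex learning, partly because it allows a continuum of minimizers. Optimization bounds use it for the empirical risk $F_S$, and excess risk bounds use it for the population risk $F$. Anonymous (n.d., Theorems 3.7 and 3.9) assumes both and obtains rates between $\widetilde{\mathcal O}(d/n)$ and $\widetilde{\mathcal O}(1/n^2)$ for stochastic gradient descent with momentum (SGDM). The stepsize there is $1/(\mu(S)(t+t_0))$, and the dependence on $\mu(S)$ is absorbed into the order notation. Empirical PL hypotheses also underlie the bounds of Charles & Papailiopoulos (2018), Lei & Ying (2021) and Lei & Tang (2021).

However, $\mu(S)$ is a random variable, and a sum of PL functions need not be PL. We therefore ask: *if the population risk is PL, how large is $\mu(S)$, and for which problems is it positive?*

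From the statistical side, Mei et al. (2018) transfer non-degenerate critical points from $F$ to $F_S$, and Li et al. (2019) weaken the non-degeneracy requirement. Wang et al. (2026) show that benign landscapes need not transfer for non-smooth losses. It is classical that $F_S$ fluctuates along a non-identifiable set of minimizers (Shapiro, 1991; Fukumizu, 2003). These fluctuations suggest that $\mu(S)$ may be small. They do not decide whether it is positive, because a tilted valley could descend to a single minimum.

From the geometric side, Rebjock & Boumal (2023) show that the minimizers of a $C^2$ PL function form a manifold. Boumal et al. (2026) show that a smooth PL function on $\mathbb R^d$ is a constant plus the squared norm of a submersion. These theorems describe one function at a time. We know of no earlier characterization of the losses for which PL passes from $F$ to $F_S$. Our contributions are the following.

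1) We prove by a degree argument that a PL empirical risk cannot have a smaller-dimensional minimizer set than the population risk. This holds for every $n$, however small $\mu(S)>0$ is.

2) For $C^2$ losses, we show that empirical PL with non-vanishing probability forces all population minimizers to have the same losses and the same influence function. Exponentially high probability forces a local normal form that combines hidden strong convexity with interpolation.

3) For analytic losses, we prove a zero-one law governed by this normal form. With non-degenerate noise, the criterion is a rank condition on the gradient second-moment matrix.

4) We prove a corresponding dichotomy for the local PL condition. It applies, for example, to a network with one redundant neuron.

Section 2 gives the setting, Section 3 the results, and Section 4 examples. Section 5 concludes. All proofs are in the Appendix.

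## 2 Preliminaries

### 2.1 Notations

Let $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ be a measurable loss, and let $S=\{z_1,\dots,z_n\}$ be drawn independently from $\mathbb P$. Write
$$F(x)=\mathbb E f(x;z),\qquad F_S(x)=\frac1n\sum_{i=1}^n f(x;z_i),\qquad J(x)=\mathbb E\big[\nabla f(x;z)\nabla f(x;z)^\top\big].$$
We assume that $F$ is finite. Let $F^*=\inf F$, and let $M$ and $M_S$ be the minimizer sets of $F$ and $F_S$. A function $G$ is $\nu$-PL if
$$2\nu\,(G(x)-\inf G)\le\|\nabla G(x)\|^2\quad\text{for all }x.\tag{1}$$
Let $\mu$ and $\mu(S)$ be the suprema of such $\nu>0$ for $F$ and $F_S$, with value zero if there is none. This differs from the normalization of Anonymous (n.d.) by a factor of two.

A *reweighting* is a bounded measurable function $a$ on $\mathcal Z$ with $\mathbb Ea=0$. Put $h_a=\mathbb E[a(z)f(\cdot;z)]$. If $\|a\|_\infty<1$, then $\mathbb P_a=(1+a)\mathbb P$ is a distribution, and its risk is $F_a=F+h_a$.

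All limits in $n$ keep $f$, $\mathbb P$ and $d$ fixed.

### 2.2 Assumptions

Each theorem lists the assumptions it uses.

**Assumption 2.1.** Each $f(\cdot;z)$ is nonnegative, twice continuously differentiable and $L$-smooth.

**Assumption 2.2.** The population risk is PL and non-constant, that is, $0<\mu<\infty$.

**Remark 2.3.** Under these assumptions, the gradient flow of $F$ from $x$ converges to a point $\pi(x)\in M$. The set $M$ is a connected $C^1$ manifold without boundary, and $\nabla^2F$ has constant rank on it (Lemmas B.1 and B.2). We write $m=\dim M$ and $r=d-m$ for that rank. The case of interest is $m\ge1$, since for $m=0$ the risk is already strongly convex near its minimizer.

**Assumption 2.4.** $\sup_x\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2<\infty$.

**Remark 2.5.** This assumption is weaker than a uniform sub-Weibull bound on the same noise. It is optional, and only affects the threshold
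$$\nu_n=\begin{cases}0&\text{if Assumption 2.4 holds},\\ \exp(-e^{cn})&\text{otherwise}.\end{cases}$$
The constant $c>0$ depends only on $d$ and $L/\mu$, and is chosen in Lemma B.6.

**Assumption 2.6.** Every point of $\mathbb R^d$ has a complex neighborhood $O$ to which all the losses extend holomorphically, with $\mathbb E\sup_O|f(\cdot;z)|^2<\infty$.

**Assumption 2.7.** The Hessian $\nabla^2F$ is uniformly continuous, and
$$\sup_x\|\nabla^2F_S(x)-\nabla^2F(x)\|+\sup_{x\in M}\|\nabla F_S(x)\|\to0\quad\text{in probability}.$$

**Remark 2.8.** Assumption 2.1 gives the standard bound $\|\nabla f\|^2\le2Lf$. Hence the convergence in Assumption 2.7 is automatic when $\mathbb P$ has finite support, since $f(\cdot;z)\le F^*/\mathbb P(\{z\})$ on $M$.

## 3 Main Results

### 3.1 The Dimension of the Empirical Minimizer Set

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. For every $n\ge1$, almost surely on the event $\{\mu(S)>0\}$,*
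$$\pi(M_S)=M\qquad\text{and}\qquad\dim M_S\ge\dim M.$$

**Remark 3.2.** If $m\ge1$, a sample whose empirical risk has an isolated local minimizer therefore has $\mu(S)=0$, almost surely. The theorem needs no noise assumption and no closeness of $F_S$ to $F$.

### 3.2 Rigidity for Twice Differentiable Losses

We first give two necessary conditions. The superscript $+$ denotes the pseudoinverse.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold and $\limsup_n\Pr(\mu(S)>\nu_n)>0$.*

*(1.) For almost every $z$, the loss $f(\cdot;z)$ is constant on $M$.*

*(2.) For almost every pair $(z,z')$, the function $x\mapsto\nabla f(x;z)^\top\nabla^2F(x)^+\nabla f(x;z')$ is constant on $M$.*

**Remark 3.4.** Up to sign, the second quantity is the influence of a training point on a test loss (Koh & Liang, 2017). If two population minimizers differ in either respect and the variance is bounded, then $\Pr(\mu(S)=0)\to1$.

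These are the first two orders of a stronger constraint.

**Definition 3.5.** The distribution $\mathbb P_a$ has a *convex model at $\bar x$* if, for some $q\in\{0,\dots,r\}$, the following objects exist near $\bar x$:

- a $C^1$ submanifold $\mathcal N$ of dimension $m+q$ through $\bar x$;
- a $C^2$ map $\varphi$ into $\mathbb R^q$ whose restriction to $\mathcal N$ is a submersion;
- $C^1$ functions $g(\cdot;z)$ such that, for almost every $z$, the functions $f(\cdot;z)$ and $g(\varphi(\cdot);z)$ have the same values and gradients on $\mathcal N$.

We also require that $\mathbb E_{\mathbb P_a}g(\cdot;z)$ be strongly convex near $\varphi(\bar x)$ and minimized there.

The problem is *reducible at $x^*\in M$* if there are reweightings with $\|a_k\|_\infty\to0$ and points $\bar x_k\to x^*$ such that $\mathbb P_{a_k}$ has a convex model at $\bar x_k$.

A convex model has $q$ directions that carry a strongly convex problem and $m$ directions that no example sees. The remaining $r-q$ directions carry no gradient noise on $\mathcal N$. The reweightings allow for points where the rank of the noise jumps.

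**Theorem 3.6.** *Suppose Assumptions 2.1 and 2.2 hold. Suppose that, for some $\lambda>0$ and infinitely many $n$,*
$$\Pr(\mu(S)\le\nu_n)\le e^{-\lambda n}.$$

*(1.) The problem is reducible at every $x^*\in M$.*

*(2.) If $\operatorname{rank}J(x^*)\ge r$, there is a $C^2$ submersion $\varphi$ from a neighborhood of $x^*$ into $\mathbb R^r$ such that, for almost every $z$,*
$$f(x;z)=g(\varphi(x);z)\tag{2}$$
*throughout that neighborhood, and $\mathbb Eg(\cdot;z)$ is strongly convex near $\varphi(x^*)$.*

**Remark 3.7.** The hypothesis holds if every $F_S$ is PL and the variance is bounded, with no control on the constants. The rank condition holds for well-specified likelihoods that satisfy the information identity $J(x^*)=\nabla^2F(x^*)$.

Composing a strongly convex function with a regular map is a standard way to obtain PL (Karimi et al., 2016; Fatkhullin et al., 2023). Theorem 3.6 is a local converse. Boumal et al. (2026) obtain a global submersion for a single function. Here one local submersion serves all the losses simultaneously.

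### 3.3 A Zero-One Law for Analytic Losses

**Theorem 3.8.** *Suppose Assumptions 2.1, 2.2 and 2.6 hold, and fix any $x^*\in M$.*

*(1.) If the problem is not reducible at $x^*$, then $\Pr(\mu(S)>\nu_n)\to0$. If Assumption 2.4 or 2.7 also holds, then*
$$\Pr(\mu(S)=0)\to1.$$

*(2.) If the problem is reducible at $x^*$ and Assumption 2.7 holds, then*
$$\mu(S)\to\mu\quad\text{in probability}.$$

*(3.) If $J$ vanishes on $M$ near $x^*$, the problem is reducible at $x^*$. If $\operatorname{rank}J(x^*)\ge r$, it is reducible at $x^*$ if and only if*
$$\operatorname{rank}J(x)\le r\quad\text{for every }x\in\mathbb R^d.\tag{3}$$

**Remark 3.9.** Under Assumption 2.7, this settles the status of the double PL hypothesis for analytic losses. For reducible problems, it is legitimate to treat $\mu(S)$ as a constant. For all other problems, the hypothesis fails with probability tending to one, and the SGDM stepsize $1/(\mu(S)(t+t_0))$ is undefined.

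The link between constant rank and identifiability is classical (Rothenberg, 1971). What is new is that the existence of a positive empirical PL constant forces (3).

### 3.4 The Local PL Condition

PL is sometimes imposed only on a set $\mathcal X$. Let $\mu_{\mathcal X}(S)$ be the best constant in (1) for $F_S$ when both $x$ and the infimum are restricted to $\mathcal X$.

**Theorem 3.10.** *Suppose Assumption 2.6 holds, and $x^*$ minimizes $F$ on a neighborhood where $F$ is $\mu$-PL. Define $M$, $m$ and $r$ locally. Then Theorem 3.8(3) remains valid, and the following hold.*

*(1.) If the problem is reducible at $x^*$, there are arbitrarily small neighborhoods $\mathcal X$ of $x^*$ with $\Pr(\mu_{\mathcal X}(S)\ge\mu/4)\to1$.*

*(2.) Otherwise there is an integer $j\ge1$ such that, for every neighborhood $\mathcal X$ of $x^*$,*
$$\mu_{\mathcal X}(S)=\mathcal O_P(n^{-j/2}).$$
*We have $j\ge2$ if almost every loss is constant on $M$ near $x^*$.*

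**Remark 3.11.** Restricting the domain therefore does not restore a constant of order one. In case (2), the factor $1/(\mu_{\mathcal X}(S)T)$ at $T\asymp n$ is at least of order $n^{-1/2}$ rather than $1/n$.

## 4 Examples

**Example 4.1 (a well-specified regression).** Let $x=(y,u)\in\mathbb R^2$, let $z$ be uniform on $\{\pm1\}^2$, and fix an integer $k\ge1$. Set
$$f(x;z)=\tfrac12(u-z_1)^2+\tfrac12(\psi(x)-z_2)^2,\qquad\psi(x)=\varepsilon\sin y\,\sin^ku.$$
For small $\varepsilon>0$, the risk $F=1+\frac12u^2+\frac12\psi^2$ is uniformly strongly convex in $u$ and minimal on $\{u=0\}$. Thus it is PL with $r=1$, and all our assumptions hold.

The matrix $J$ has rank one at the origin and rank two wherever $\partial_y\psi\ne0$. Hence $\Pr(\mu(S)=0)\to1$, although $\mu(S)=1$ when $\varepsilon=0$. For $k\ge2$ both identities of Theorem 3.3 hold, so they are not sufficient.

**Example 4.2 (a redundant neuron).** Fit $c_1\tanh(w_1s)+c_2\tanh(w_2s)$ by least squares. The input $s$ is uniform on $[-1,1]$, and the label is $\tanh s$ plus an independent random sign. Take $x^*=(c_1,w_1,c_2,w_2)=(1,1,0,2)$.

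For $0<w_1<w_2$, the four functions $\tanh(w_is)$ and $s\operatorname{sech}^2(w_is)$ are linearly independent, as their poles nearest the origin show. So $\nabla^2F(x^*)=J(x^*)$ has rank three. Since $F$ is constant along the $w_2$ line, it is locally PL. At nearby points with $c_2\neq0$, the matrix $J$ has rank four. Theorem 3.10 gives $\mu_{\mathcal X}(S)=\mathcal O_P(1/n)$ on every neighborhood of $x^*$.

**Example 4.3 (the hypotheses are needed).** Let $z$ be a random sign and $\bar z$ its sample mean.

(1.) *Twice differentiability.* For $f=\frac12(|x|-1)_+^2+zx+2$ on $\mathbb R$, direct calculation gives $\mu=1$ and $\mu(S)=|\bar z|/(4+|\bar z|)$ when $\bar z\ne0$. Thus Theorem 3.3 fails for losses that are only $L$-smooth.

(2.) *Nonnegativity.* For $f=u^2+zy^2$ we have $m=1$. Yet $F_S$ is strongly convex whenever $\bar z>0$, so Theorem 3.1 fails.

(3.) *Analyticity.* Let $f=\frac12(u-z)^2+\varepsilon\chi(u)(1+\sin y)$, where $\chi(u)=e^{-1/u}\mathbb I_{u>0}$ and $\varepsilon>0$ is small. Both risks are uniformly strongly convex in $u$. The function $\min_uF_S(y,u)$ is constant if $\bar z\le0$, and is periodic and non-constant if $\bar z>0$. Hence $\Pr(\mu(S)>0)\to1/2$, and the zero-one law fails for $C^\infty$ losses.

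## 5 Conclusions

When minimizers are not isolated, assuming PL for both risks is a strong structural restriction. For analytic losses with non-degenerate noise, it forces the problem to be locally a reparametrized strongly convex one.

Except for Theorem 3.1, our results are asymptotic in fixed dimension. They do not conflict with empirical PL bounds for networks whose width grows with the sample (Liu et al., 2022). We do not know whether $\nu_n$ can be replaced by zero without Assumption 2.4 or 2.7.

## References

A. Ambrosetti and A. Malchiodi. *Perturbation Methods and Semilinear Elliptic Problems on $\mathbb R^n$*. Birkhäuser, 2006.

Anonymous. Sharper bounds of non-convex stochastic gradient descent with momentum. Manuscript under review, n.d.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

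Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In *ICML*, 2018.

K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.

I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2023.

K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Annals of Statistics*, 31, 2003.

M. W. Hirsch. *Differential Topology*. Springer, 1976.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *ECML PKDD*, 2016.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. In *ICML*, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei and K. Tang. Learning rates for stochastic gradient descent with nonconvex objectives. *IEEE TPAMI*, 2021.

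Y. Lei and Y. Ying. Sharper generalization bounds for learning with gradient-dominated objective functions. In *ICLR*, 2021.

S. Li, G. Tang, and M. B. Wakin. The landscape of non-convex empirical risk with degenerate population risk. In *NeurIPS*, 2019.

C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Applied and Computational Harmonic Analysis*, 59, 2022.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3, 1963.

Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023; published in *Mathematical Programming*.

T. J. Rothenberg. Identification in parametric models. *Econometrica*, 39, 1971.

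A. Shapiro. Asymptotic analysis of stochastic programs. *Annals of Operations Research*, 30, 1991.

P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

## A Summary of Results

| Theorem | Assumptions | Hypothesis | Conclusion |
|---|---|---|---|
| 3.1 | 2.1, 2.2 | $\mu(S)>0$ | $\dim M_S\ge\dim M$ almost surely |
| 3.3 | 2.1, 2.2 | $\mu(S)>\nu_n$ with non-vanishing probability | losses and influences are constant on $M$ |
| 3.6 | 2.1, 2.2 | $\mu(S)>\nu_n$ with exponentially high probability | reducible |
| 3.8 | 2.1, 2.2, 2.6 | not reducible | $\Pr(\mu(S)\le\nu_n)\to1$ |
| 3.8 | 2.1, 2.2, 2.6, 2.7 | reducible | $\mu(S)\to\mu$ in probability |
| 3.10 | 2.6, local PL | not reducible | $\mu_{\mathcal X}(S)=\mathcal O_P(n^{-1/2})$ |

## B Preliminaries

Throughout the Appendix we translate the chosen minimizer to $x^*=0$ and write $B_R$ for the closed ball of radius $R$ about it. Constants $C$ do not depend on $n$, $R$ or $\nu$.

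### B.1 PL Functions

The first lemma is the standard Łojasiewicz length estimate.

**Lemma B.1.** *Let $G$ be $\nu$-PL with a Lipschitz gradient. Its gradient flow from $x$ converges to a minimizer $\pi_G(x)$. The map $\pi_G$ is continuous, and*
$$\|\pi_G(x)-x\|\le\sqrt{2(G(x)-\inf G)/\nu}\le\|\nabla G(x)\|/\nu.$$

*Proof.* Along the flow, $\frac d{dt}\sqrt{G-\inf G}\le-\sqrt{\nu/2}\,\|\nabla G\|$ while the gap is positive. Integration bounds the length of the trajectory. The gap decays at least as fast as $e^{-2\nu t}$, so the flow converges locally uniformly in $x$. ∎

In particular, $M=\pi(\mathbb R^d)$ is connected. With $\kappa=1+L/\mu$, the lemma also gives
$$\|\nabla F(x)\|\ge\mu\|x-\pi(x)\|,\qquad\|\pi(x)-w\|\le\kappa\|x-w\|\quad(w\in M).\tag{4}$$

**Lemma B.2** (Rebjock & Boumal, 2023)**.** *Let $G$ be $C^2$ and satisfy $2\nu(G-G(\bar x))\le\|\nabla G\|^2$ near a local minimizer $\bar x$. Near $\bar x$, the set $\{G=G(\bar x)\}$ is an embedded $C^1$ submanifold without boundary. Its tangent space at $\bar x$ is $\ker\nabla^2G(\bar x)$, and the nonzero eigenvalues of $\nabla^2G(\bar x)$ are at least $\nu$.*

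The next lemma is the homotopy invariance of the local degree modulo two (see Dold, 1972, Chapter VIII).

**Lemma B.3.** *Let $\Omega$ be a relatively compact open subset of a manifold $M$ without boundary, and let $w\in\Omega$. Let $\Theta_s:\overline\Omega\to M$, $s\in[0,1]$, be a homotopy starting at the inclusion. If $w\notin\Theta_s(\partial\Omega)$ for all $s$, then $w\in\Theta_1(\Omega)$.*

### B.2 Minimization over Slices

We use the classical Lyapunov–Schmidt reduction and the derivative formulas for optimal values (Ambrosetti & Malchiodi, 2006; Bonnans & Shapiro, 2000).

Choose orthogonal coordinates $x=(y,u)\in\mathbb R^m\times\mathbb R^r$ with $\ker\nabla^2F(0)=\{u=0\}$. By Lemma B.2, for every sufficiently small $\rho\le1/4$, the box $U=\{\|y\|\le\rho,\|u\|\le\rho\}$ has the following properties:

- $\partial_u^2F\succeq\frac\mu2I$ on $U$;
- $M\cap U$ is the graph of a $C^1$ function $u_0$ on $\{\|y\|\le\rho\}$, with $\|u_0(y)\|\le\|y\|/4$.

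Put $Y=\{\|y\|<\rho/4\}$ and
$$V(y,h)=\min_{\|u\|\le\rho}(F+h)(y,u).$$

There is $\varepsilon_0>0$ such that, if $\|h\|_{C^2(U)}<\varepsilon_0$, each slice is $\mu/4$-strongly convex and has an interior minimizer $x(y,h)=(y,u(y,h))$. Every critical point of $F+h$ in the interior of $U$ has this form. By the implicit function theorem, $x(y,h)$ is $C^1$, and
$$\nabla(F+h)=(\nabla_yV,0),\qquad D_hV[h']=h',\qquad D_hu[h']=-\big(\partial_u^2(F+h)\big)^{-1}\partial_uh',\tag{5}$$
where functions of $x$ are evaluated at $x(y,h)$.

We call the problem *flat* if $V(\cdot,h_a)$ is constant on $Y$ for all sufficiently small $\|a\|_\infty$.

Under either Assumption 2.1 or 2.6, the $C^2$ norm of $f(\cdot;z)$ on any ball is integrable. Empirical risks therefore converge in that norm by the Banach-space law of large numbers (Ledoux & Talagrand, 1991).

### B.3 Auxiliary Lemmas

Lemmas B.4–B.6 use Assumptions 2.1 and 2.2. They turn a global PL inequality into an exact local identity.

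**Lemma B.4.** *Let $p:\mathbb R^d\to M$ be continuous, with $A=\sup\|p-\pi\|<\infty$, and let $R>8\kappa A$. Let $G$ be $\nu$-PL with a Lipschitz gradient, and suppose*
$$\sup_{M\cap B_R}\|\nabla G\|\le\frac{\nu R}{8\kappa^2}.\tag{6}$$
*Then every $w\in M\cap B_{R/2}$ equals $p(x)$ for some minimizer $x\in B_{2R}$ of $G$.*

*Proof.* Let $\Omega=\{x\in M:\|x\|<R\}$. Its closure is compact because $M$ is closed. For $x\in\overline\Omega$, Lemma B.1 gives $\|\pi_G(x)-x\|\le R/(8\kappa^2)$, so $\pi_G(x)\in B_{2R}$. By (4),
$$\|p(\pi_G(x))-x\|\le\frac R{8\kappa}+A\le\frac R{4\kappa}.$$
Define
$$\Theta_s(x)=\pi\big((1-s)x+s\,p(\pi_G(x))\big).$$
By (4) again, $\|\Theta_s(x)-x\|\le R/4$. Hence $\Theta_s(\partial\Omega)$ misses $B_{R/2}$. Since $\Theta_0$ is the inclusion and $\Theta_1=p\circ\pi_G$, Lemma B.3 proves the claim. ∎

**Lemma B.5.** *Let $\|a\|_\infty<1$, $S\sim\mathbb P_a^n$ and $0<\nu\le L$. For $G=F_S$, inequality (6) fails with probability at most $C\nu^{-d-2}R^{-2}$. Consequently, almost surely, for every $\nu>0$ it holds at all sufficiently large $R=2^i$.*

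*Proof.* For $w\in M$, nonnegativity and smoothness give
$$\mathbb E\|\nabla F_S(w)\|^2\le2LF_a(w)\le4LF^*.$$
Put $\delta=\nu/(16\kappa^2L)$. Choose a $\delta R$-net of $M\cap B_R$, inside that set, with at most $(3/\delta)^d$ points. If $\|\nabla F_S\|\le L\delta R$ on the net, then (6) holds. Markov's inequality and a union bound give the estimate. The last statement follows from the Borel–Cantelli lemma, applied to $\nu=L,L/2,L/3,\dots$. ∎

**Lemma B.6.** *The constant $c=c(d,L/\mu)$ in $\nu_n$ can be chosen so that, for every sufficiently small reweighting $a$ and $S\sim\mathbb P_a^n$,*
$$\Pr\big(\mu(S)>\nu_n\text{ and }V(\cdot,F_S-F)\text{ is not constant on }Y\big)\to0.$$
*For $a=0$, this also holds with $\nu_n=0$ under Assumption 2.7.*

*Proof.* The proof has a deterministic part and a probabilistic part.

(1.) Choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals one on $\frac12U$ and vanishes outside $U$. Define
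$$p(y,u)=\pi\big(y,(1-\chi)u+\chi u_0(y)\big)\ \text{ on }U,\qquad p=\pi\ \text{ elsewhere}.$$
This map is continuous, fixes $M$, and differs from $\pi$ by a bounded amount $A$. On $\frac12U$ it equals $(y,u_0(y))$.

Let $W$ be the graph of $u_0$ over $\overline Y$. The set
$$\{x\in B_1:p(x)\in W\}\setminus\operatorname{int}(\tfrac12U)$$
is compact and disjoint from $M$. Hence $\|\nabla F\|>\varepsilon_1$ on it for some $\varepsilon_1>0$.

Write $h=F_S-F$. Suppose $F_S$ is $\nu$-PL and satisfies (6) for some $R>\max\{1,8\kappa A\}$. Suppose also that
$$\sup_{B_1}\|\nabla h\|\le\varepsilon_1,\qquad\|\nabla h(x)\|\le\frac\mu4\|x\|\quad(1\le\|x\|\le2R).\tag{7}$$
Fix $y\in Y$. Lemma B.4 provides a minimizer $x\in B_{2R}$ of $F_S$ with $p(x)=(y,u_0(y))\in B_{1/2}$. At this point $\nabla F(x)=-\nabla h(x)$.

If $\|x\|\ge1$, then $p(x)=\pi(x)$ and (4) gives $\|\nabla F(x)\|\ge\mu\|x\|/2$, contradicting (7). So $x\in B_1$, and the choice of $\varepsilon_1$ forces $x\in\frac12U$. Its first coordinate is therefore $y$. We conclude that
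$$V(y,h)=\min F_S\quad\text{for every }y\in Y.$$

(2.) It remains to verify (6) and (7). Write $h=h_a+\Delta$ with $\Delta=F_S-F_a$. Since
$$\|\nabla h_a(x)\|\le\|a\|_\infty\big(\sqrt{2LF^*}+L\|x\|\big),$$
a sufficiently small $a$ contributes at most half of each bound in (7). The law of large numbers gives $\sup_{B_1}\|\nabla\Delta\|\le\min\{\varepsilon_1/2,\mu/16\}$ with probability tending to one.

On $B_s$ we have $\|\nabla f(x;z)-\nabla f(0;z)\|\le Ls$, and $\nabla\Delta$ is $2L$-Lipschitz. Apply Hoeffding's inequality coordinatewise on a net of radius $\mu s/(128L)$, whose size is bounded independently of $s$. For some $c=c(d,L/\mu)>0$, this gives
$$\Pr\Big(\sup_{B_s}\|\nabla\Delta-\nabla\Delta(0)\|>\frac{\mu s}{32}\Big)\le Ce^{-2cn}.\tag{8}$$
If this event is avoided for all $s=2^i\in[1,4R]$, then $\|\nabla\Delta(x)\|\le\mu\|x\|/8$ for $1\le\|x\|\le2R$, and (7) follows.

Take $\nu=\exp(-e^{cn})$ and $R=\nu^{-d-2}$. There are $\mathcal O(e^{cn})$ such radii, so the union bound in (8) tends to zero. Lemma B.5 gives (6) with probability tending to one. This proves the general statement.

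Under Assumption 2.4, Chebyshev's inequality replaces the right side of (8) by $C/(ns^2)$. The sum over all $s=2^i\ge1$ tends to zero. Thus (7) holds for all $R$ simultaneously with probability tending to one. Assumption 2.7 gives the same conclusion directly when $a=0$. In both cases, whenever $\mu(S)>0$, the last statement of Lemma B.5 supplies a suitable $R$. ∎

The remaining lemmas are local, and also apply in the setting of Theorem 3.10. Let $E(x)=\operatorname{range}J(x)$. This is the smallest subspace that contains $\nabla f(x;z)$ almost surely. Comparing orthogonal complements shows that
$$E(x)=\{\mathbb E[b(z)\nabla f(x;z)]:b\text{ bounded}\}.$$
At a critical point of $F_a$ we have $\nabla F=-\nabla h_a$, so mean-zero functions $b$ suffice there.

**Lemma B.7.** *A flat problem is reducible at $x^*$. If also $\operatorname{rank}J(x^*)\ge r$, the conclusion of Theorem 3.6(2) holds.*

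*Proof.* (1.) *The losses are constant on the perturbed minimizer sets.* By flatness and (5), the points $x(y,h_a)$, $y\in Y$, are critical for $F_a$ whenever $a$ is small. Differentiating $V(y,h_{a+sb})$ at $s=0$ shows that $h_b(x(y,h_a))$ is independent of $y$ for every reweighting $b$. So is
$$F(x(y,h_a))=V(y,h_a)-h_a(x(y,h_a)).$$
Thus $\mathbb E[b(z)f(x(y,h_a);z)]$ is independent of $y$ for every bounded $b$. It follows that
$$f(x(y,h_a);z)=f(x(0,h_a);z)\quad\text{for almost every }z.\tag{9}$$
By continuity, one null set serves for all $y$ and all small $a$ in a given finite-dimensional family.

(2.) *The noise rank is independent of $y$.* By (9), $E(x(y,h_a))$ is orthogonal to the graph $x(\cdot,h_a)$. Projection onto the $u$ coordinates is therefore injective on this subspace. A second differentiation using (5) shows that the bilinear form
$$(b,b')\mapsto-\partial_uh_b^\top(\partial_u^2F_a)^{-1}\partial_uh_{b'}\Big|_{x(y,h_a)}\tag{10}$$
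is independent of $y$. Its rank $q(a)$ equals $\dim E(x(y,h_a))$ and is at most $r$.

(3.) *Construction of the model.* Fix a small $\varepsilon>0$, and choose $a$ maximizing $q(a)$ over $\|a\|_\infty<\varepsilon$. Put $q=q(a)$ and $\bar x=x(0,h_a)$. Choose reweightings $b_1,\dots,b_q$ such that the vectors $\nabla h_{b_i}(\bar x)$ form a basis of $E(\bar x)$. For small $t\in\mathbb R^q$, define
$$\varphi=(h_{b_1},\dots,h_{b_q}),\qquad\Psi(y,t)=x(y,h_a+\langle t,\varphi\rangle),\qquad v(t)=V(0,h_a+\langle t,\varphi\rangle).$$
By (5) and (10),
$$\varphi(\Psi(y,t))=\nabla v(t),\qquad\nabla^2v(0)\prec0.$$
Let $\tau$ be the local $C^1$ inverse of $\nabla v$. The map $x=(y,u)\mapsto(y,\tau(\varphi(x)))$ is a $C^1$ left inverse of $\Psi$. Hence the image $\mathcal N$ of $\Psi$ is an $(m+q)$-dimensional submanifold, and $\varphi|_{\mathcal N}$ is a submersion.

Set $g(\theta;z)=f(\Psi(0,\tau(\theta));z)$. By (9), $f=g\circ\varphi$ on $\mathcal N$ for almost every $z$.

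On $\mathcal N$, maximality gives $\dim E\le q$, so the independent vectors $\nabla\varphi_i$ span $E$. By continuity, for almost every $z$, the vector $\nabla(f-g\circ\varphi)$ is a combination of the $\nabla\varphi_i$ at every point of $\mathcal N$. It is also orthogonal to $\mathcal N$. Since $\varphi|_{\mathcal N}$ is a submersion, it vanishes.

Finally,
$$\mathbb E_{\mathbb P_a}g(\theta;z)=v(\tau(\theta))-\langle\tau(\theta),\theta\rangle.$$
This function has gradient $-\tau(\theta)$, which vanishes at $\varphi(\bar x)$, and Hessian $-(\nabla^2v)^{-1}\succ0$. We have constructed a convex model. Letting $\varepsilon\to0$ proves reducibility.

If $\operatorname{rank}J(x^*)\ge r$, then $q(0)=r$ is maximal and we may take $a=0$. In that case $\mathcal N$ is open in $\mathbb R^d$, which gives (2). ∎

**Lemma B.8.** *Suppose Assumption 2.6 holds and $\rho$ is sufficiently small. Write $h^S=F_S-F$.*

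*(1.) The problem is flat if and only if it is reducible at $x^*$.*

*(2.) If it is flat, then $V(\cdot,h^S)$ is constant on $Y$ with probability tending to one.*

*(3.) Otherwise there are an integer $j\ge1$ and arbitrarily small $y\in Y$ such that*
$$n^{j/2}\big(V(y,h^S)-V(0,h^S)\big)$$
*converges in distribution to a variable that is nonzero almost surely. Both $\nabla_yV(y,h^S)$ and $\nabla_yV(0,h^S)$ are $\mathcal O_P(n^{-j/2})$. If almost every loss is constant on $M$ near $x^*$, then $j\ge2$.*

*Proof.* Take a complex ball $O$ about $0$ as in Assumption 2.6, and take $\rho$ small enough that $U\subset O$. Let $\mathcal H$ be the separable real Hilbert space of square-integrable holomorphic functions on $O$ that are real at real points. By Cauchy's estimates, it embeds continuously in $C^2(U)$. The analytic implicit function theorem in Banach spaces (Deimling, 1985, §15) shows that $V$ is analytic on the convex open set
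$$\{\|y\|<\rho\}\times\{h\in\mathcal H:\|h\|_{C^2(U)}<\varepsilon_0\}.$$

The element $\xi=f(\cdot;z)-F$ of $\mathcal H$ is centered and has a finite second moment. Let $\mathcal H_0$ be the closure of the linear space of all $h_a$. A vector $\ell$ is orthogonal to $\mathcal H_0$ exactly when $\langle\ell,\xi\rangle=0$ almost surely. Hence $\xi$ and $h^S$ lie in $\mathcal H_0$ almost surely, and the covariance of $\xi$ is injective on $\mathcal H_0$.

(1.) One implication is Lemma B.7. Conversely, take a convex model for $\mathbb P_a$ at $\bar x$, with $a$ and $\bar x$ small. For reweightings $b$ close to $a$, the function $\mathbb E_{\mathbb P_b}g$ is uniformly close to $\mathbb E_{\mathbb P_a}g$ near $\varphi(\bar x)$. It therefore has a local minimizer $\theta_b$ close to $\varphi(\bar x)$.

Near $\bar x$, the set $\mathcal N\cap\varphi^{-1}(\theta_b)$ is a nonempty $m$-dimensional manifold. By the equality of gradients in Definition 3.5, it consists of critical points of $F_b$. It thus lies in the graph $x(\cdot,h_b)$, and by invariance of domain its $y$ coordinates fill an open set. On that set $\nabla_yV(\cdot,h_b)=0$. Analytic continuation, first in $y$ and then along segments starting at $h_a$, gives flatness.

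(2.) Analytic continuation along rays, followed by density, extends flatness to every $h\in\mathcal H_0$ with $\|h\|_{C^2(U)}<\varepsilon_0$. This includes $h^S$ with probability tending to one.

(3.) On $\mathcal H_0$, expand
$$V(y,h)-V(0,h)=\sum_{i\ge1}D_i(y,h),$$
where $D_i$ is a continuous homogeneous polynomial of degree $i$ in $h$ and is analytic in $y$. Let $j$ be the least index with $D_j\not\equiv0$. It exists because the problem is not flat. By analyticity, $D_j(y,\cdot)\not\equiv0$ for arbitrarily small $y$. At every fixed $y$ we also have $\nabla_yV(y,h)=\mathcal O(\|h\|_{\mathcal H}^j)$ on $\mathcal H_0$.

The Hilbert-space central limit theorem (Ledoux & Talagrand, 1991) gives
$$\sqrt n\,h^S\Rightarrow\Gamma=\sum_i\sqrt{\lambda_i}\,N_ie_i.$$
Here the $e_i$ form an orthonormal basis of $\mathcal H_0$, every $\lambda_i$ is positive, and the $N_i$ are independent standard normals. This proves the gradient bounds and identifies the limit as $D_j(y,\Gamma)$.

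By continuity, $D_j(y,\cdot)$ is not identically zero on the span of some finite set of basis vectors. Conditional on the other coordinates, $D_j(y,\Gamma)$ is a polynomial in finitely many independent normals with nonzero top-degree part. It is therefore nonzero almost surely.

Finally, (5) gives $D_1(y,h)=h(y,u_0(y))-h(0)$. This vanishes on $\mathcal H_0$ if the losses are constant on $M$ near $x^*$, so $j\ge2$ in that case. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 3.1

By Lemmas B.4 and B.5, almost surely on $\{\mu(S)>0\}$ we have $p(M_S)=M$ for every continuous $p:\mathbb R^d\to M$ at bounded distance from $\pi$. Taking $p=\pi$ gives the first claim.

Continuous maps between $C^1$ manifolds can be uniformly approximated by $C^1$ maps (Hirsch, 1976, Chapter 2), so we may also take $p$ to be $C^1$. By Lemmas B.1 and B.2, $M_S$ is a connected $C^1$ manifold. If its dimension were less than $m$, its image would have measure zero in $M$, a contradiction. ∎

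### C.2 Proof of Theorem 3.3

Fix any base point $x^*=0$ in $M$, a point $y\in Y$, and $w=(y,u_0(y))$. Put $h^S=F_S-F$ and $Z_n=V(y,h^S)-V(0,h^S)$. Lemma B.6 gives
$$\limsup_n\Pr(Z_n=0)>0.\tag{11}$$
We have $h^S\to0$ in $C^2(U)$ and $\nabla h^S(w)=\mathcal O_P(n^{-1/2})$. Taylor expansion on the strongly convex slice yields
$$V(y,h^S)=F^*+h^S(w)-\tfrac12\partial_uh^S(w)^\top\big(\partial_u^2F(w)\big)^{-1}\partial_uh^S(w)+o_P(1/n).\tag{12}$$

(1.) The variable $f(w;z)-f(0;z)$ is centered. It is square-integrable by smoothness and the bound $\mathbb E\|\nabla f(0;z)\|^2\le2LF^*$. By (12), $\sqrt nZ_n$ converges to a centered normal with the same variance. By (11) and the portmanteau theorem, this normal has an atom at zero. Hence $f(w;z)=f(0;z)$ almost surely.

The base point was arbitrary and $M$ is connected, so this equality holds for any two points of $M$. A countable dense subset and continuity give a common null set.

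(2.) By part (1), $\nabla f(w;z)$ is normal to $M$, so it lies in the range of $H=\nabla^2F(w)$. For $\zeta,\zeta'$ in that range,
$$\zeta_u^\top\big(\partial_u^2F(w)\big)^{-1}\zeta'_u=\zeta^\top H^+\zeta'.$$
Indeed, the $u$ subspace is complementary to $\ker H$. We may thus write $\zeta=He$ and $\zeta'=He'$ with $e,e'$ in that subspace, and both sides equal $e^\top He'$.

The first-order terms in (12) now cancel in $Z_n$. Therefore $2nZ_n\Rightarrow Q(\Gamma)$, where
$$Q(\zeta_0,\zeta_1)=\zeta_0^\top\nabla^2F(0)^+\zeta_0-\zeta_1^\top\nabla^2F(w)^+\zeta_1$$
and $\Gamma$ is a centered Gaussian vector with the covariance of $(\nabla f(0;z),\nabla f(w;z))$.

By (11), $Q(\Gamma)=0$ with positive probability. So $Q$ vanishes on the linear support of $\Gamma$, and so does its associated bilinear form. That support contains the pair of gradients almost surely. This proves the identity between $0$ and $w$. Since $\nabla^2F(\cdot)^+$ is continuous on $M$, the identity extends to $M$ as in part (1). ∎

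### C.3 Proof of Theorem 3.6

Fix $x^*\in M$. Let $a$ be small enough for Lemma B.6, with $\|a\|_\infty<\lambda/2$. The density of $\mathbb P_a^n$ with respect to $\mathbb P^n$ is at most $e^{\lambda n/2}$. Along the given subsequence,
$$\mathbb P_a^n(\mu(S)\le\nu_n)\le e^{-\lambda n/2}.$$
By Lemma B.6, $V(\cdot,F_S-F)$ is then constant on $Y$ with $\mathbb P_a^n$-probability tending to one. Under this law $F_S\to F_a$ uniformly on $U$, so $V(\cdot,h_a)$ is constant on $Y$. The problem is flat, and Lemma B.7 gives both claims. ∎

### C.4 Proof of Theorem 3.8

(1.) By Lemma B.8 and the portmanteau theorem, the probability that $V(\cdot,F_S-F)$ is constant on $Y$ tends to zero. Lemma B.6 with $a=0$ gives both statements.

(2.) We first extend flatness along all of $M$. Write $h=F_S-F$, and let $e_n$ be the quantity that tends to zero in Assumption 2.7. Fix $\omega\in(0,\mu/2)$. Choose $\varrho>0$ so that $\nabla^2F$ varies by at most $\omega$ over distances at most $\varrho$. Implied constants below may depend on $\varrho$.

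For $w\in M$, let $\Delta_w$ be the disc of radius $\varrho$ centered at $w$ and normal to $M$. By Lemma B.2, $F_S$ is $(\mu-\omega-e_n)$-strongly convex on $\Delta_w$. For small $e_n$, its minimizer $\hat x(w)$ on this disc is within $\mathcal O(e_n)$ of $w$, uniformly in $w$. By the implicit function theorem, $M$ is an analytic manifold and $\hat x$ is analytic on it.

By Lemma B.8, with probability tending to one, the points $x(y,h)$ for $y\in Y$ are critical for $F_S$ and lie within $\varrho$ of $M$. Each belongs to $\Delta_w$ for a nearest point $w\in M$, so it equals $\hat x(w)$.

Consider the zero set of the analytic map $w\mapsto\nabla F_S(\hat x(w))$. Its image under $\hat x$ contains an $m$-dimensional manifold, so it has positive measure in $M$. Since $M$ is connected, the map vanishes identically. Hence $F_S(\hat x(w))$ is a constant $c_S$.

Now take any $x$, let $D=\operatorname{dist}(x,M)$, and let $w\in M$ be a nearest point. If $D\le\varrho$, strong convexity on $\Delta_w$ gives
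$$0\le F_S(x)-c_S\le\frac{\|\nabla F_S(x)\|^2}{2(\mu-\omega-e_n)}.\tag{13}$$
In particular, $F_S(w)-c_S=\mathcal O(e_n^2)$. If $D>\varrho$, then
$$\|\nabla h(x)\|\le e_n(1+D),\qquad\big|F_S(x)-c_S-(F(x)-F^*)\big|\le e_n(D+D^2)+\mathcal O(e_n^2).$$
Lemma B.1 gives $\|\nabla F(x)\|\ge\mu D$ and $F(x)-F^*\ge\mu D^2/2$. Both errors are therefore relative errors of size $\mathcal O(e_n)$. Together with (13), this shows that $c_S=\min F_S$ and
$$\mu(S)\ge\mu-\omega-\mathcal O(e_n).$$

For the upper bound, fix $x\notin M$. With probability tending to one,
$$\mu(S)\le\frac{\|\nabla F_S(x)\|^2}{2(F_S(x)-F_S(x^*))},$$
and the right side converges to $\|\nabla F(x)\|^2/(2(F(x)-F^*))$. The infimum of these limits over $x$ is $\mu$. Since $\omega$ was arbitrary, $\mu(S)\to\mu$ in probability.

(3.) If $J=0$ on $M$ near $x^*$, almost every loss has zero gradient there. This is a convex model with $a=0$, $q=0$ and $\mathcal N=M$.

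Suppose $\operatorname{rank}J(x^*)\ge r$. If the problem is reducible, Lemmas B.8 and B.7 give (2), so $\operatorname{rank}J\le r$ near $x^*$. The minors of $J$ are analytic by Assumption 2.6, which proves (3).

Conversely, assume (3). Choose $\varphi=(h_{b_1},\dots,h_{b_r})$ with independent gradients at $x^*$. These gradients span $E(x)$ for $x$ near $x^*$. Almost every loss is therefore constant on the local fibers of $\varphi$, which gives (2). With $G=\mathbb Eg$, we have $\nabla G(\varphi(x^*))=0$ and
$$\nabla^2F(x^*)=D\varphi(x^*)^\top\,\nabla^2G(\varphi(x^*))\,D\varphi(x^*).$$
The left side is positive semidefinite of rank $r$, so $\nabla^2G(\varphi(x^*))\succ0$. This is a convex model with $a=0$ and $q=r$. ∎

### C.5 Proof of Theorem 3.10

Lemmas B.7 and B.8, and the proof of Theorem 3.8(3), use only Assumption 2.6 and the local PL inequality.

(1.) Take $\mathcal X=Y\times\{\|u\|<\rho\}$, where $\rho$ may be arbitrarily small. By Lemma B.8, with probability tending to one, all slices of $F_S$ have the same minimum. Each is $\mu/4$-strongly convex, so $\mu_{\mathcal X}(S)\ge\mu/4$.

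(2.) Take $j$ and a sufficiently small $y$ from Lemma B.8(3). With probability tending to one, both $x(y,h^S)$ and $x(0,h^S)$ lie in $\mathcal X$. Apply the PL inequality at the one with the larger empirical risk. By (5),
$$\mu_{\mathcal X}(S)\le\frac{\|\nabla_yV(y,h^S)\|^2+\|\nabla_yV(0,h^S)\|^2}{2\,|V(y,h^S)-V(0,h^S)|}.$$
The numerator is $\mathcal O_P(n^{-j})$. The denominator, multiplied by $n^{j/2}$, converges in distribution to an almost surely positive variable. Hence $\mu_{\mathcal X}(S)=\mathcal O_P(n^{-j/2})$. The statement that $j\ge2$ is part of Lemma B.8(3). ∎
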